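\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\call}[1]{\langle #1\rangle}
\newcommand{\Mul}{\mathit{Mul}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\Fin}{\mathit{End}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Sum}{\mathit{Sum}}
\newcommand{\Fib}{\mathit{Fib}}
\newcommand{\run}{\mathit{run}}

\title{Two Clocks Suffice: On Time-Bounded Reachability for Recursive Timed
and Stopwatch Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Many undecidable questions about real-time systems become decidable when the
time horizon is bounded. Krishna, Manasa and Trivedi showed that recursion is an
obstacle to this approach. They proved that time-bounded reachability is
undecidable for recursive timed automata with five clocks, and for glitch-free
recursive stopwatch automata with fourteen stopwatches. We find the exact
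threshold in both cases. It is undecidable whether a recursive timed automaton
with \emph{two} clocks can reach a target in time at most $T$. This holds for a
fixed $T$ and for hierarchical automata without resets or invariants. Ordinary
reachability, previously known to be undecidable with three clocks, is also
undecidable with two. For glitch-free automata, where each call passes all
variables by value or all by reference, time-bounded reachability is undecidable
with \emph{three} stopwatches. In each case the problem is decidable with one
variable fewer.
\end{abstract}

\section{Introduction}

Recursive state machines~\cite{ABEGRY05} model the control flow of sequential
programs with procedure calls. Timed automata~\cite{AD94} model timing
constraints by means of clocks, which are real variables growing at rate $1$.
Reachability is decidable in both models. If clocks may be paused, in which case
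they are called stopwatches, reachability becomes undecidable, but it remains
decidable over a bounded time horizon~\cite{BDGORW11}. This is one of several
results that support the time-bounded theory of verification proposed by
Ouaknine and Worrell~\cite{OW10}.

The \emph{recursive timed automata} (RTAs) of Trivedi and Wojtczak~\cite{TW10}
combine recursion with clocks. Each call passes some clocks \emph{by value}, so
that they are restored on return, and the others \emph{by reference}. An
automaton is \emph{glitch-free} if no call mixes the two mechanisms. Replacing
clocks by stopwatches gives \emph{recursive stopwatch automata} (RSAs), a
subclass of the recursive hybrid automata of Krishna, Manasa and
Trivedi~\cite{KMT14}.

\begin{example}
Mixed calls can do arithmetic. Suppose that $(x,y)=(\xi,0)$ with
$0\le\xi\le1$. Call a component that waits until $x=1$, passing $x$ by value and
$y$ by reference. The call returns with $(x,y)=(\xi,1-\xi)$. Now wait until $y=1$
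and reset $y$. The result is $(2\xi,0)$. This doubling takes a whole time unit,
however small $\xi$ is, so it cannot be repeated indefinitely in bounded time.
\end{example}

Trivedi and Wojtczak proved that reachability is undecidable for RTAs with three
clocks, and decidable for glitch-free RTAs, which include all RTAs with one
clock. With two clocks they obtained undecidability for two-player games. The
main theorem of Krishna, Manasa and Trivedi~\cite{KMT14} (see
also~\cite{KMT15a,KMT15b}) is that \emph{time-bounded} reachability is
undecidable for RTAs with five clocks. They proved the same for glitch-free RSAs
with fourteen stopwatches. With a second player, they needed three clocks and
four stopwatches respectively~\cite{KMT14,KMT14g}. To our knowledge these are the
best bounds proved so far.

\medskip\noindent{\bf Contributions.}
We lower five clocks to two, and fourteen stopwatches to three. We also show that
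reachability without a time bound is undecidable with two clocks. All three
reductions produce hierarchical automata and use one player, so they improve the
bounds for time-bounded games as well. The numbers for one player are optimal.
Table~\ref{tab:res} compares the results with earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & ~Undecidable~ & ~Undecidable~ & ~Decidable\\
 & (earlier) & (here) & \\
\midrule
\multicolumn{4}{l}{\emph{One player}}\\
RTA, bounded time & 5~\cite{KMT14} & \textbf{2} & 1\\
RTA, unbounded time & 3~\cite{TW10} & \textbf{2} & 1~\cite{TW10}\\
Glitch-free RSA, bounded time & 14~\cite{KMT14} & \textbf{3} & 2\\
\midrule
\multicolumn{4}{l}{\emph{Two players}}\\
RTA, bounded time & 3~\cite{KMT14,KMT14g} & \textbf{2} & \\
Glitch-free RSA, bounded time & 4~\cite{KMT14,KMT14g} & \textbf{3} & \\
\bottomrule
\end{tabular}
\medskip
\caption{Reachability, by number of clocks or stopwatches. The two decidable
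time-bounded cases are listed in~\cite{KMT14}; Section~\ref{sec:dec} gives a
proof.}
\label{tab:res}
\end{table}

The main difficulty is urgency. The five-clock reduction devotes one clock to
preventing time from passing between consecutive operations. With two clocks,
both carrying data, a run may wait almost anywhere and so corrupt the data. We
let the time bound do the work of the missing clock. The automaton is designed so
that every run reaching the target lasts at least $T$, and lasts exactly $T$ only
if the simulated computation is correct.

\medskip\noindent{\bf Related work.}
Benerecetti, Minopoli and Peron~\cite{BMP10} study another model in which clock
values are frozen on a stack, and its reachability problem is undecidable. If the
stored values continue to age, reachability is decidable~\cite{AAS12,UM15}.

Several of our tools come from earlier work. The call that subtracts one clock
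from another, zero tests by repeated multiplication inside a call by value, and
geometrically shrinking delays all appear in~\cite{KMT14}, which builds
on~\cite{TW10}. Detecting simulation errors through an exact cost threshold is
familiar from weighted timed games~\cite{BBM06,GOVW25}. There an opponent chooses
what to check and the locations have different prices, whereas we have no
opponent and elapsed time is the only cost. Components whose errors all go in one
direction recall weak computation by Petri nets~\cite{Hack76}. Our decidability
proof adapts the corner-point abstraction~\cite{BBL08}.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} puts two-counter machines into a form that needs only
three multiplications. Section~\ref{sec:rha} defines the automata and states the
theorems. Sections~\ref{sec:one} and~\ref{sec:two} prove the undecidability
results for one and two players, and Section~\ref{sec:dec} proves the matching
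decidability result.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Two-Counter Machines}
A two-counter machine $M$ has counters $c_1,c_2$, both initially zero, and
finitely many labelled instructions. Each is \textsc{halt}, or ``increment $c_i$
and go to $\ell$'', or ``if $c_i=0$ go to $\ell$, otherwise decrement $c_i$ and
go to $\ell'$''. It is undecidable whether such a machine halts~\cite{Min67}.

\subsection{Multiplier Programs}
Let $\Sigma=\{1,2,3\}$. Fix reals $\gamma_1,\gamma_2,\gamma_3>1$ that are
\emph{independent}: for integers $n_i$, the equation
$\gamma_1^{n_1}\gamma_2^{n_2}\gamma_3^{n_3}=1$ implies $n_1=n_2=n_3=0$. For
$w=i_1\cdots i_r\in\Sigma^*$ put $\gamma(w)=\gamma_{i_1}\cdots\gamma_{i_r}$. A
real $\xi$ \emph{passes} a language $R\subseteq\Sigma^*$ if $\xi\gamma(w)=1$ for
some $w\in R$. In that case $\xi\gamma(w')\in(0,1]$ for every prefix $w'$ of $w$.

A \emph{multiplier program} is a finite directed graph with distinct start and
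final vertices. Its edges are labelled by pairs $(R,i)$, where
$R\subseteq\Sigma^*$ is regular and $i\in\Sigma$. The program has one real
register $\xi$. An edge $(R,i)$ can be taken if $\xi$ passes $R$, and it replaces
$\xi$ by $\gamma_i\xi$. An \emph{accepting computation} leads from the start
vertex, with any initial value of $\xi$, to the final vertex. It is \emph{safe}
if all its register values, including the last, lie in $(0,1]$.

\begin{lemma}
\label{lem:prog}
From a two-counter machine $M$ one can construct a multiplier program $\Pi_M$
with the following properties. If $M$ halts, then $\Pi_M$ has a safe accepting
computation. If $\Pi_M$ has an accepting computation, then $M$ halts.
\end{lemma}

\begin{proof}
We use the standard device of storing a counter as a difference. The value
$\xi=\gamma_1^{-n_1}\gamma_2^{-n_2}\gamma_3^{-n_3}$ represents $c_1=n_3-n_1$ and
$c_2=n_3-n_2$. By independence the integers $n_i$ are determined by $\xi$, and
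$\xi$ passes $R$ exactly when some word of $R$ contains each letter $i$ exactly
$n_i$ times.

The program has a start vertex and a vertex for each instruction, with
\textsc{halt} final. Each operation in the following table is a path whose edges
perform the listed multiplications. The first edge of the path carries the listed
test, and the others carry $\Sigma^*$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{operation}&\text{test}&\text{multiply by}\\\hline
\text{check }c_1=c_2=0&(123)^*&\gamma_1,\gamma_2,\gamma_3\\
\text{increment }c_1&\Sigma^*&\gamma_1\\
\text{check }c_1=0&(13)^*2^*&\gamma_1,\gamma_2,\gamma_3\\
\text{check }c_1>0\text{ and decrement }c_1&(13)^*2^*3^+&\gamma_2,\gamma_3
\end{array}
\]
For $c_2$, exchange the indices $1$ and $2$. The first operation joins the start
vertex to the first instruction. The others join the instructions as $M$
prescribes.

In an accepting computation the first test forces
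$\xi=(\gamma_1\gamma_2\gamma_3)^{-n}$ for some $n\in\mathbb N$. From then on each
operation has its stated meaning, so $M$ halts. Conversely, if $M$ halts after $N$
steps, start with $n=N+1$. An operation lowers each $n_i$ by at most one, so the
$n_i$ stay nonnegative. Hence all tests along the run of $M$ are passed and all
register values lie in $(0,1]$. \qed
\end{proof}

\section{Recursive Hybrid Automata}
\label{sec:rha}

We use the model of~\cite{KMT14}, restricted to the rates $0$ and $1$.

\subsection{Syntax}
A \emph{recursive stopwatch automaton} consists of a finite set $\mathcal X$ of
variables and finitely many \emph{components}. A component has finitely many
\emph{nodes}, among them disjoint sets of entry and exit nodes, and finitely many
\emph{boxes}. A box $B$ names a component and a set $V_B\subseteq\mathcal X$ of
variables passed by value. It has a \emph{call port} $(B,en)$ for each entry node
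$en$ of the named component, and a \emph{return port} $(B,ex)$ for each exit node
$ex$. Nodes and ports are called \emph{locations}.

Each location has a rate vector in $\{0,1\}^{\mathcal X}$ and an invariant. Edges
join locations of the same component, and carry a guard and a set of variables to
reset. No edge leaves a call port or an exit node. Guards and invariants are
conjunctions of comparisons of a variable with an integer, and $\top$ is the
empty conjunction.

The automaton is an RTA if all rates are $1$. It is \emph{glitch-free} if every
$V_B$ is $\emptyset$ or $\mathcal X$. It is \emph{hierarchical} if the call graph
on its components is acyclic.

\subsection{Semantics}
A configuration consists of a location, a valuation
$\nu\in\mathbb R^{\mathcal X}$ satisfying its invariant, and a stack of pairs of
a box and a valuation. There are three kinds of steps.
\begin{enumerate}
\item At a call port $(B,en)$, the pair $(B,\nu)$ is pushed and control moves to
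$en$. No time passes.
\item At an exit node $ex$, the top pair $(B,\nu')$ is popped and control moves
to $(B,ex)$. The variables in $V_B$ take their values from $\nu'$. No time
passes.
\item At any other location, including entry nodes and return ports, a delay
$t\ge0$ passes. The variables grow at the rates of the location, and its
invariant must hold throughout. Then an edge whose guard holds is taken, and its
resets set variables to $0$.
\end{enumerate}
The \emph{duration} of a run is the sum of all its delays, including those inside
calls.

\subsection{Reachability and Time-Bounded Reachability Problems}
Runs start at a given node, with the empty stack and the zero valuation. The
\emph{reachability problem} asks whether some run reaches a given set of
locations. The \emph{time-bounded reachability problem} also takes
$T\in\mathbb N$, and asks for such a run of duration at most $T$.

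\begin{theorem}
\label{thm:main}
The following problems are undecidable, even for hierarchical automata.
\begin{enumerate}
\item Reachability for RTAs with two clocks.
\item Time-bounded reachability for RTAs with two clocks. This holds for the
fixed bound $T=16201$ and automata that have no resets, only the invariant
$\top$, at most six pending calls, and guards built from $x=1$, $y=1$ and $y=0$.
\item Time-bounded reachability for glitch-free RSAs with three stopwatches. This
holds for $T=2$ and automata that have no resets and pass all variables by value
at every call.
\end{enumerate}
\end{theorem}

In each reduction the target is the exit node of the outermost component. The
theorem therefore also holds for \emph{termination}, that is, reaching an exit
node with the empty stack.

In a \emph{time-bounded reachability game} the locations are divided between two
players, and the owner of the current location chooses the next step. The
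question is whether the first player can force a visit to the target in time at
most $T$.

\begin{theorem}
\label{thm:games}
Time-bounded reachability games are undecidable for hierarchical RTAs with two
clocks, and for hierarchical glitch-free RSAs with three stopwatches.
\end{theorem}

Reachability is decidable for RTAs with one clock~\cite{TW10}. Together with the
next theorem, this shows that no number of variables in Theorem~\ref{thm:main}
can be lowered.

\begin{theorem}
\label{thm:dec}
Time-bounded reachability is decidable for glitch-free RSAs with at most two
stopwatches, and in particular for RTAs with one clock.
\end{theorem}

\section{Undecidability Results with One Player}
\label{sec:one}

Each reduction simulates $\Pi_M$ for a suitable choice of multipliers. We
describe components by \emph{scripts}. A script is a regular expression, or a
finite automaton, over two kinds of instructions.
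\begin{itemize}
\item The instruction $[g]$ waits for an arbitrary time and then requires the
guard $g$. The variant $[g,\{y\}]$ then resets $y$.
\item The instruction $\call{P}_V$ waits for an arbitrary time and then calls a
previously defined script $P$, passing the variables in $V$ by value. We omit $V$
when it contains \emph{all} variables.
\end{itemize}
We write $P;P'$ for concatenation and $P^n$ for $n$ repetitions. For a regular
$R\subseteq\Sigma^*$, the script $R[P_1,P_2,P_3]$ is obtained by substituting
$P_i$ for the letter $i$. Every called script, and the outermost script, has the
form $P;[g]$, where $P$ may be empty. A called script returns at the instant its
last guard is checked.

Such a script is turned into a component as follows. Take an automaton for it
without empty transitions. Create an entry node, a node for each transition
labelled by a guard, and a box for each transition labelled by a call. The node
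of the last guard is the exit node. Join the entry node to the instructions that
can come first, and join each other node or return port to the instructions that
can come next. An edge into the node of a guard carries that guard and its reset.
Edges into call ports are unguarded, and all invariants are $\top$. The runs from
entry to exit are exactly the executions of the script, and the resulting
automaton is hierarchical. By a \emph{run of a script} we always mean a completed
execution.

\subsection{Unrestricted RTA with 2 Clocks}

\begin{lemma}
\label{lem:unbounded}
Reachability is undecidable for hierarchical RTAs with two clocks.
\end{lemma}

\begin{proof}
Take $(\gamma_1,\gamma_2,\gamma_3)=(2,3,5)$, and represent $\xi\ge0$ by the
valuation $(x,y)=(\xi,0)$.

\smallskip\noindent{\bf Simulate multiplication.} Put
\[
N_1=[y=0],\qquad N_{k+1}=\call{N_k;[x=1]}_x\,;\,[y=1,\{y\}].
\]
We claim that every run of $N_k$ from $(\xi,0)$ ends in $(k\xi,0)$, and that a
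run exists if $k\xi\le1$. This is clear for $k=1$. In $N_{k+1}$ the first guard
checked is $y=0$, so the call is made at $(\xi,0)$. By induction its body reaches
$(k\xi,0)$, and then $(1,1-k\xi)$. The call returns with $(\xi,1-k\xi)$. The last
instruction waits $k\xi$ and yields $((k+1)\xi,0)$. All these delays are
nonnegative when $(k+1)\xi\le1$.

\smallskip\noindent{\bf Complete RTA.} Replace each edge $(R,i)$ of $\Pi_M$ by
\[
\call{R[N_2,N_3,N_5];[x=1\wedge y=0]}\,;\,N_{\gamma_i}.
\]
Since $N_{\gamma_i}$ first checks $y=0$, no time passes before the call. The call
can be completed exactly when $\xi$ passes $R$, and it restores $(\xi,0)$. Begin
the outermost script with $[\top,\{y\}]$, which chooses the initial $\xi$, and
end it with $[\top]$. Every run of this script gives an accepting computation of
$\Pi_M$, and every safe accepting computation gives a run. Now apply
Lemma~\ref{lem:prog}. \qed
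\end{proof}

\subsection{Unrestricted RTA with 2 Clocks over Bounded Time}

\begin{lemma}
\label{lem:bounded}
From a two-counter machine $M$ one can construct a hierarchical RTA with two
clocks, obeying the restrictions of Theorem~\ref{thm:main}(2), in which every run
to the target lasts at least $16201$. A run to the target of duration exactly
$16201$ exists if and only if $M$ halts.
\end{lemma}

The proof occupies this subsection. We describe a valuation by the distances of
the clocks from $1$. Thus a \emph{state} is a pair $v=(a,b)$, and we use two
further linear forms $d$ and $e$:
\[
a=1-x,\qquad b=1-y,\qquad d=b-a,\qquad e=d-2a.
\]
The register $\xi$ will be the ratio $e/a$. A state is \emph{good} if
$0\le e\le a$. For a run of a script, unprimed letters refer to the initial
state, primed letters refer to the final state, and $\tau$ is the duration.
Statements about every run make no assumption on the initial state.

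We use three facts throughout. A delay $t$ lowers $a$ and $b$ by $t$ and
preserves $d$. A call passing both clocks by value changes the state only through
the delay before it. Finally, there are no resets, so every run of every script
has $a'\le a$ and $b'\le b$.

\medskip\noindent{\bf Basic components.}
The following scripts subtract, wait, compare, and spend a multiple of $d$:
\begin{align*}
S&=\call{[x=1]}_x, & C_n&=\call{S^{n-1};[x=1\wedge y=1]}\quad(n\ge1),\\
U&=\call{[x=1]}, & D_p&=[x=1];\bigl(\call{[y=1]};[x=1]\bigr)^p\quad(p\ge0).
\end{align*}

\begin{proposition}
\label{prop:basic}
\begin{enumerate}
\item Every run of $S$ has $\tau=a$, $a'\ge0$ and $b'=b-a$, so $d'=d-a'$. Every
run of $U$ has $\tau=a$, $a'\ge0$ and $d'=d$. If $a\ge0$, both have a run with
$a'=a$.
\item Every run of $C_n$ has $\tau=b$ and $0\le a'\le b'\le na'$, and spends time
$b'$ inside the call. If $b=na\ge0$, there is a run with $v'=v$.
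\item Every run of $D_p$ has $\tau=a+pd$. A run exists if $a,d\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The guard is met after total time $a$, in the state $(0,b-a)$. The return
restores the values at the moment of the call to the clocks passed by value.

(2) The call is made in the state $(a',b')$. Let $a'=a_1\ge\dots\ge a_n\ge0$ be
the values of $a$ before the $n$ instructions of the body. The $i$th instruction
lasts $a_i$ and lowers $b$ by $a_i$. The body ends with $b=0$, so
$b'=a_1+\dots+a_n$, and this is also its duration. The delay before the call is
$b-b'$. If $b=na\ge0$, take all $a_i=a$.

(3) The first guard is met after time $a$, in the state $(0,d)$. The later guards
$x=1$ exclude any further delay outside the calls, and each call lasts $d$. \qed
\end{proof}

\noindent{\bf Weak division.}
The call $\call{[\top]}_y$ can lower $a$ by any amount while keeping $b$. We use
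it to guess $a=b/j$, check one of the two inequalities with $C_j$, and subtract.
Doing so for $j=n,\dots,2$ divides $b$ by $n$, with a possible loss. For
$j,n\ge2$ put
\[
L_j=\call{\call{[\top]}_y;\,C_j;\,[x=1]}_x,\qquad Q_n=L_n;L_{n-1};\dots;L_2,
\]
and let $\sigma_n=2+3+\dots+n$.

\begin{proposition}
\label{prop:div}
Every run of $Q_n$ satisfies
\[
nb'\le b-(a-a')\qquad\text{and}\qquad\tau\ge(n-1)a'+\sigma_nb'.
\]
If $0\le b\le na$, there is a run to $(a,b/n)$ for which both are equalities.
\end{proposition}

\begin{proof}
Let $(a_j,b_j)$ be the state before $L_j$, and put $(a_1,b_1)=(a',b')$. Since
$L_j$ passes $x$ by value, the delay before its outer call is $t_j=a_j-a_{j-1}$.
Let $(\alpha_j,\beta_j)$ be the state after $C_j$. Then $\beta_j\le j\alpha_j$,
$\beta_j\le b_j-t_j$ and $b_{j-1}=\beta_j-\alpha_j$. Hence
\[
\frac{b_{j-1}}{j-1}\;\le\;\frac{\beta_j}{j}\;\le\;\frac{b_j}{j}-\frac{t_j}{n}.
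\]
Chaining these inequalities gives $nb'\le b-(a-a')$, and also $\beta_j\ge jb'$
for each $j$. The time spent inside the call $C_j$ is $\beta_j$. All other time
in $L_j$ is recorded by $x$, which runs from $1-a_j$ to $1$. So $L_j$ lasts
$a_j+\beta_j\ge a'+jb'$. Summing over $j$ bounds $\tau$.

Now let $u=b/n\in[0,a]$. From $(a,ju)$, call $L_j$ at once and spend $a-u$ inside
$\call{[\top]}_y$. This gives $(u,ju)$, where $C_j$ succeeds without changing the
state. Thus $L_j$ ends in $(a,(j-1)u)$ after time $a+ju$. \qed
\end{proof}

We write $\overline Q_n$ for $Q_n$ with the two clocks exchanged.
Proposition~\ref{prop:div} holds for it with $a$ and $b$ exchanged.

\medskip\noindent{\bf Exact scaling of the difference.}
Weak division can force $a\le d/3$, and $C_4$ checks the opposite inequality.
Together they fix the moment at which a call is made. Put
\[
H=\bigl\langle\;\call{S;Q_3;C_1;[\top]}_y\,;\ \call{C_4;[x=1]}_x\,;\ [x=1]\;
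\bigr\rangle_x.
\]

\begin{proposition}
\label{prop:H}
Every run of $H$ has $b'=2d/3$ and $\tau\ge a+14d/3$. If $0\le d\le3a$, there is
a run to $(a,2d/3)$ of duration $a+14d/3$.
\end{proposition}

\begin{proof}
Only delays precede the first inner call. It is therefore made at time $a-w_0$,
in a state $(w_0,w_0+d)$. After $S$ the second coordinate is $d$, after $Q_3$ it
is at most $d/3$, and after $C_1$ the two coordinates are equal. So this call
returns in a state $(w_1,w_0+d)$ with $w_1\le w_0$ and $w_1\le d/3$.

The difference of the coordinates is now $d+w_0-w_1$, and it has the same value
after $C_4$. Let $w_2\le w_1$ be the first coordinate after $C_4$.
Proposition~\ref{prop:basic}(2) gives
\[
d\;\le\;d+w_0-w_1\;\le\;3w_2\;\le\;3w_1\;\le\;d.
\]
Hence $w_0=w_1=w_2=u$, where $u=d/3$.

It follows that the first coordinate equals $u$ after each instruction of the
first inner call. There $S$ leads from $(u,4u)$ to $(u,3u)$ in time $u$. Next
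$Q_3$ leads to $(u,u)$ in time at least $2u+5u$, and $C_1$ takes time $u$. The
second inner call is made at $(u,4u)$, lasts $4u+u$, and returns $(u,3u)$. The
last guard takes time $u$ and leaves $b'=2u$. In total,
\[
\tau\ge(a-u)+u+7u+u+5u+u=a+14u.
\]
If $0\le u\le a$, call $H$ at once, wait $a-u$, and follow the states just
listed. Propositions~\ref{prop:basic} and~\ref{prop:div} provide these runs, with
$Q_3$ lasting exactly $7u$. \qed
\end{proof}

\noindent{\bf Weak multiplication.}
Let $m\in\{2,3,5\}$ and $k=3m$. Define the linear map $F_m\colon v\mapsto v^*$ by
\[
a^*=\frac ak,\qquad e^*=\frac{2e}{3},\qquad\text{so that}\qquad
d^*=\frac{2e}3+\frac{2a}k .
\]
It multiplies $e/a$ by $2m$. We therefore use the independent multipliers
$(\gamma_1,\gamma_2,\gamma_3)=(4,6,10)$. Put
\[
P_m=H;\ \overline Q_k;\ S^{4m-3};\ U^{h},\qquad h=11k-\sigma_k-(4m-3).
\]
For $m=2,3,5$ we have $h=41,46,29$. The calls to $U$ serve to make the intended
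duration an integer combination of $d$ and $e$, namely
\[
\theta_m(v)=12a+(4+2m)d=(10+2m)d-6e.
\]

\begin{proposition}
\label{prop:P}
For every run of $P_m$, the loss $\delta=a^*-a'$ is nonnegative, and
\[
d'\ge d^*,\qquad\tau\ge\theta_m(v)-375\,\delta.
\]
If $v$ is good, there is a run to $F_m(v)$ of duration $\theta_m(v)$.
\end{proposition}

\begin{proof}
After $H$ the state is $(a_1,2d/3)$ with $a_1\le a$. Let $(a_2,b_2)$ be the state
after $\overline Q_k$. Proposition~\ref{prop:div} gives
\[
0\le 2d/3-b_2\le a-ka_2.
\]
Thus $a'\le a_2\le a/k$, so $\delta\ge0$ and $b_2\ge2d/3-k\delta$. Each later $S$
lowers the difference by at most $a_2$, and $U$ preserves it. Since $m\ge2$,
\[
d'\ge b_2-(4m-2)a_2\ge\frac{2d}3-a-(m-2)a_2
\ge\frac{2d}3-a-\frac{(m-2)a}{k}=d^*.
\]
Each of these calls to $S$ and $U$ lasts at least $a'$. Therefore
\begin{align*}
\tau&\ge a+\frac{14d}3+(k-1)b_2+\sigma_ka_2+(4m-3+h)a'\\
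&\ge a+\frac{14d}3+(k-1)\Bigl(\frac{2d}3-k\delta\Bigr)
 +11k\Bigl(\frac ak-\delta\Bigr)\\
&=\theta_m(v)-k(k+10)\,\delta,
\end{align*}
and $k(k+10)\le375$.

If $v$ is good, then $0\le2a\le d\le3a$. So $H$ can lead to $(a,2d/3)$, and then
$\overline Q_k$ to $(a/k,2d/3)$, with the durations given in
Propositions~\ref{prop:H} and~\ref{prop:div}. Make the remaining calls without
delay. All the inequalities above are then equalities, with $\delta=0$. \qed
\end{proof}

\noindent{\bf Spending a prescribed time.}
An erroneous run of $P_m$ may be faster than the intended one. We will make the
rest of the run pay for the error. For integers $p\ge2$ and $q\ge0$ put
\[
B_{p,q}=\call{\,\call{S^2;D_{q+2}}\,;\,D_{p-2}\,}.
\]

\begin{proposition}
\label{prop:B}
Every run of $B_{p,q}$ has $v'=v-(t,t)$ and $\tau\ge t+pd'+qe'$ for some $t\ge0$.
If $v$ is good, there is a run with $v'=v$ and $\tau=pd+qe$.
\end{proposition}

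\begin{proof}
Let $t$ be the delay before the outer call, so that $a'=a-t$ and $d'=d$. Let
$a_1\le a'$ be the first coordinate when the inner call is made, and let
$a_2,a_3\le a_1$ be its values after the two subtractions. The time inside the
inner call is
\[
a_1+a_2+a_3+(q+2)(d-a_2-a_3)\ \ge\ (q+2)d-(2q+1)a_1 .
\]
The remaining time is $a+(p-2)d$. Using $a_1\le a'$ we obtain
\[
\tau\ge a+(p+q)d-(2q+1)a'=t+pd'+qe'.
\]
If $v$ is good, make every call without delay. Then $D_{q+2}$ starts with
difference $e\ge0$ and $D_{p-2}$ with difference $d\ge0$. So the run exists, and
equality holds. \qed
\end{proof}

\noindent{\bf Simulate multiplication.}
The time still to be spent will be a multiple of the potential
\[
\Phi(v)=d+2e=3d-4a=3b-7a.
\]
A delay $t$ raises $\Phi$ by $4t$. The errors of $P_m$ raise it too: in
Proposition~\ref{prop:P} we have $\Phi(v')-\Phi(v^*)=3(d'-d^*)+4\delta$. If
$K\ge180$, then $4K>375$, and so every run of $P_m$ satisfies
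\begin{equation}
\label{eq:P}
\tau+K\Phi(v')\ge\theta_m(v)+K\Phi(F_m(v)),
\end{equation}
with equality only if $v'=F_m(v)$.

Let $(J,K)$ be $(180,180)$ or $(5220,5400)$. The first pair is used inside tests,
and the second in the outermost script. Define
\[
\Mul_m^{J,K}=B_{p,q};P_m,\qquad
p=J-\frac Kk-10-2m,\qquad q=2(J-K)+\frac Kk+6.
\]
For $k\in\{6,9,15\}$ these are integers with $p\ge2$ and $q\ge6$. Since
$2a=d-e$, we have $\Phi(F_m(v))=d/k+(2-1/k)e$. Hence, for every state $v$,
\begin{equation}
\label{eq:balance}
pd+qe+\theta_m(v)+K\Phi(F_m(v))=J\Phi(v).
\end{equation}

\begin{proposition}
\label{prop:mul}
Every run of $\Mul_m^{J,K}$ has $\tau+K\Phi(v')\ge J\Phi(v)$, with equality only
if $v'=F_m(v)$. If $v$ is good, some run attains equality.
\end{proposition}

\begin{proof}
Let $v_1=v-(t,t)$ be the state after $B_{p,q}$. Combine Proposition~\ref{prop:B}
with \eqref{eq:P} and \eqref{eq:balance}, both applied at $v_1$. This gives
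\[
\tau+K\Phi(v')\ge t+J\Phi(v_1)=J\Phi(v)+(4J+1)t.
\]
Equality in the statement forces $t=0$ and equality in \eqref{eq:P}, so
$v'=F_m(v)$. For good $v$, concatenate the runs given by
Propositions~\ref{prop:B} and~\ref{prop:P}. \qed
\end{proof}

\noindent{\bf Simulate tests.}
For a regular $R\subseteq\Sigma^*$ put
\begin{align*}
\Fin&=U;\,C_4;\,D_{298},\\
\Test_R&=\bigl\langle R[\Mul_2^{180,180},\Mul_3^{180,180},\Mul_5^{180,180}];\,
\Fin\bigr\rangle .
\end{align*}

\begin{proposition}
\label{prop:test}
Every run of $\Test_R$ has $\Phi(v')\ge\Phi(v)$ and $\tau\ge180\,\Phi(v)$. If
$\tau=180\,\Phi(v)$, then $v'=v$ and $e\gamma(w)=a$ for some $w\in R$.
Conversely, if $a>0$ and $e/a$ passes $R$, there is a run with
$\tau=180\,\Phi(v)$.
\end{proposition}

\begin{proof}
First consider a run of $\Fin$ from any state $v$. Let $a_1$ and $a_2$ be the
first coordinates after $U$ and after $C_4$. By Proposition~\ref{prop:basic},
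$a\ge a_1\ge a_2\ge d/3$, and the duration is
\[
a+(a_1+d)+(a_2+298d)\ \ge\ 300d\ \ge\ 180(3d-4a)=180\,\Phi(v).
\]
Equality forces $d=3a$, that is, $e=a$. If $e=a\ge0$, making all calls without
delay attains equality.

Now consider $\Test_R$, and let $t$ be the delay before the call. The body starts
in $v'=v-(t,t)$ and executes some word $w\in R$. Add the inequalities of
Proposition~\ref{prop:mul} for the letters of $w$ to the inequality for $\Fin$.
The potentials telescope, and we get
\[
\tau\ge t+180\,\Phi(v')=180\,\Phi(v)+721t.
\]
If $\tau=180\,\Phi(v)$, then $t=0$, every multiplication applies its map $F_m$
exactly, and $\Fin$ starts in a state with $e=a$. In terms of the initial state,
this says $e\gamma(w)=a$.

Conversely, let $a>0$ and $e\gamma(w)=a$ with $w\in R$. Applying the maps $F_m$
along $w$ keeps the ratio in $(0,1]$, so all states on the way are good. Each of
the inequalities can therefore be attained. \qed
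\end{proof}

\noindent{\bf Complete RTA.}
Replace each edge $(R,i)$ of $\Pi_M$ by
\[
\Test_R;\ \Mul_m^{5220,5400},\qquad\text{where }2m=\gamma_i .
\]
The outermost script is the resulting graph, preceded by $I$ and followed by $O$,
where
\[
I=\call{[\top]}_y;\,U^{37801};\,[y=0],\qquad O=B_{5400,10800};\,[\top].
\]
Its exit node is the target. There are no resets, and the guards are as claimed.
The deepest nesting of calls is $\Test_R$, $H$, the first inner call of $H$,
$L_j$, $C_j$, $S$, which has length six.

\medskip\noindent{\it Time taken.}
The last guard of $I$ excludes all delays outside its calls. So $I$ ends in a
state $v_0=(a_0,1)$, and every $a_0\in[0,1]$ is possible. Its duration is
\begin{equation}
\label{eq:init}
(1-a_0)+37801a_0=16201-5400\,\Phi(v_0).
\end{equation}
By Propositions~\ref{prop:test} and~\ref{prop:mul}, every run of the script of an
edge $(R,i)$ satisfies
\begin{equation}
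\label{eq:edge}
\tau\ge5400\,\Phi(v)-5400\,\Phi(v').
\end{equation}
Equality implies that $e\gamma(w)=a$ for some $w\in R$, and that $v'=F_m(v)$.
Equality can be attained if $a>0$ and $e/a$ passes $R$. Finally, by
Proposition~\ref{prop:B}, a run of $O$ from $v$ lasts at least $5400\,\Phi(v)$,
and this can be attained if $v$ is good. Summing, every run to the target lasts
at least $16201$.

Suppose that such a run lasts exactly $16201$. Then \eqref{eq:edge} is an
equality on every edge. The first edge gives $e_0\gamma(w)=a_0$ for some $w$.
Since $3a_0+e_0=1$, it follows that $a_0>0$. The maps $F_m$ keep $a$ positive, so
the ratios $e/a$ form an accepting computation of $\Pi_M$. By
Lemma~\ref{lem:prog}, $M$ halts.

Conversely, suppose that $M$ halts, and take a safe accepting computation with
initial value $\xi_0$. Choose $a_0=1/(3+\xi_0)$, so that $e_0/a_0=\xi_0$. Follow
the computation with equality in \eqref{eq:edge} on every edge. The last state is
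good, so the bound for $O$ can be attained as well. This run lasts $16201$, and
Lemma~\ref{lem:bounded} is proved. \qed

\subsection{Glitch-free RSA with 3 Stopwatches over Bounded Time}

\begin{lemma}
\label{lem:sw}
From a two-counter machine $M$ one can construct a hierarchical RSA with three
stopwatches, without resets and with all variables passed by value, such that the
following holds. If $M$ halts, the target is reachable in time at most $2$.
Otherwise the target is unreachable.
\end{lemma}

\begin{proof}
The stopwatches are $x,y,z$, and for a stopwatch $u$ we write $\hat u=1-u$. We
add an instruction $\run(V)$, which is a node, entered without a guard, where
exactly the stopwatches in $V$ have rate $1$. At all other locations all rates
are $0$. Delays there have no effect, and we take them to be zero when we
construct a run.

\smallskip\noindent{\bf Checking ratios.}
Let $u,v,w$ be the three stopwatches in any order. Put
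\begin{align*}
\Eq(u,v)&=\call{\run(u,v);[u=1\wedge v=1]},\\
\Sum(v;u,w)&=\call{\run(u,v);\run(v,w);[u=1\wedge v=1\wedge w=1]}.
\end{align*}
The first can be completed exactly when $\hat u=\hat v\ge0$. The second can be
completed exactly when $\hat u,\hat w\ge0$ and $\hat v=\hat u+\hat w$. Both then
need time $\hat v$. Define
\begin{align*}
\Fib_1(u,v,w)&=\Eq(u,v),\\
\Fib_{n+1}(u,v,w)&=\call{\run(w);\Sum(v;u,w);\Fib_n(w,u,v);[\top]}.
\end{align*}
None of these calls changes the valuation. Let $\rho_1=1$ and
$\rho_{n+1}=1+1/\rho_n$. We claim the following.
\begin{enumerate}
\item If $\Fib_n(u,v,w)$ has a run, then $\hat v=\rho_n\hat u$.
\item If $\hat v=\rho_n\hat u$, $0\le\hat u\le\hat w$ and $\hat v,\hat w\le\mu$,
then it has a run of duration at most $(2n-1)\mu$.
\end{enumerate}
Both are clear for $n=1$. In a run of $\Fib_{n+1}$, let $r$ be the value of
$\hat w$ after $\run(w)$. Then $\hat v=\hat u+r$ and, by induction,
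$\hat u=\rho_nr$. This proves~(1). For~(2), lower $\hat w$ to $r=\hat u/\rho_n$,
which is possible because $r\le\hat u\le\hat w$. Then $\Sum$ succeeds, and these
two steps take time at most $2\mu$. As $0\le r\le\hat v$, the induction
hypothesis applies to $\Fib_n(w,u,v)$.

\smallskip\noindent{\bf Simulate multiplication.}
Take the independent multipliers
\[
(\gamma_1,\gamma_2,\gamma_3)=(\rho_2,\rho_3,\rho_4)=(2,\tfrac32,\tfrac53).
\]
A valuation with $(\hat x,\hat y,\hat z)=(s,s+e,s)$ and $s>0$ represents
$\xi=e/s$. Put
\[
G_i=\run(x,y);\ \Fib_{i+1}(x,z,y);\ \run(z);\ \Eq(x,z).
\]
By~(1), every run of $G_i$ preserves $e$ and replaces $s$ by $s/\gamma_i$. If
$0\le e\le s$, then~(2) with $\mu=2s$ gives a run of duration at most
$(1+7+1+1)\mu=20s$.

\smallskip\noindent{\bf Complete RSA.}
Replace each edge $(R,i)$ of $\Pi_M$ by
\[
\call{R[G_1,G_2,G_3];\Sum(y;x,z);[\top]}\,;\ G_i.
\]
Here $\Sum(y;x,z)$ checks $s+e=2s$, that is, $\xi=1$. So the call can be
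completed exactly when $\xi$ passes $R$. Begin the outermost script with
$\run(x,y,z);\run(x,z);[x<1]$ and end it with $[\top]$. The prefix produces
exactly the pairs $(s,e)$ with $s>0$, $e\ge0$ and $s+e\le1$, and needs time
$1-s$. Every run to the target thus gives an accepting computation of $\Pi_M$, so
it exists only if $M$ halts.

\smallskip\noindent{\it Time taken.}
Suppose that $M$ halts, and follow a safe accepting computation with initial
value $\xi_0$. Start with $s_0=1/246$ and $e=\xi_0s_0$. Each multiplication
divides $s$ by at least $3/2$, and $\sum_{j\ge0}(2/3)^j=3$. A test started at $s$
therefore needs time at most $3\cdot20s+2s=62s$, and an edge needs at most $82s$.
The whole run lasts at most $1+3\cdot82s_0=2$. \qed
\end{proof}

Lemmas~\ref{lem:unbounded}, \ref{lem:bounded} and~\ref{lem:sw} prove the three
parts of Theorem~\ref{thm:main}.

\section{Undecidability Results with Two Players}
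\label{sec:two}

Give every location of the automata of Lemmas~\ref{lem:bounded} and~\ref{lem:sw}
to the first player. That player wins the time-bounded game exactly when some run
reaches the target within the bound. This proves Theorem~\ref{thm:games}. Since
clocks are stopwatches, time-bounded reachability is also undecidable for
unrestricted RSAs with two stopwatches, with one player or with two.

\section{Decidability with One Player: Glitch-free RSA with 2 Stopwatches}
\label{sec:dec}

The statement of Theorem~\ref{thm:dec} appears in Table~1 of~\cite{KMT14}. The
region abstraction given there does not track elapsed time. We therefore include
a proof, which refines that abstraction by corner points~\cite{BBL08}.

We use two known results. First, a polytope defined by non-strict integer bounds
on variables and on differences of two variables has integer vertices, because
its matrix is totally unimodular~\cite{Sch86}. Second, the languages of
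nondeterministic visibly pushdown automata (VPAs) over a fixed alphabet of call,
return and internal letters are effectively closed under Boolean operations, and
their emptiness is decidable~\cite{AM04}.

\subsection{Region Abstraction}
An automaton with one variable is glitch-free. After adding an unused variable,
passed in the same way, we may assume that there are exactly two. Delays at
locations with rate vector $(0,0)$ can be replaced by zero. A run of duration at
most $T$ stays in the square $[0,T+1]^2$. In this section we consider only runs
that stay in this square and have zero delay at such locations.

The lines $x=i$, $y=i$ and $x-y=i$, for $i\in\mathbb Z$, triangulate the plane. A
\emph{region} is a vertex, an open edge or an open triangle of this
triangulation. The closure of a region is a simplex whose only integer points are
its vertices, which we call its \emph{corners}. Guards and invariants are
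constant on regions, and a reset maps each region into a region.

For a rate vector $f$, the set of regions met by $\{\nu+tf:t>0\}$ depends only on
the region of $\nu$. For $f=(1,1)$ this is the usual property of clock
regions~\cite{AD94}. The other nonzero cases follow because the maps
$(x,y)\mapsto(x,x-y)$ and $(x,y)\mapsto(y,x)$ preserve the triangulation.

The \emph{skeleton} of a run is the word that lists its edges, calls and returns,
the region after every delay and every step, and whether each delay is zero. In a
glitch-free automaton, the valuation after a return is either the current one or
the stored one. So its region is determined by the current and stored regions.
Consequently the skeletons of runs ending in the target are accepted by a VPA,
which keeps the location and region in its state, and pushes the box and region
at each call.

\subsection{Corner Runs and Elapsed Time}
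Fix the skeleton $\pi$ of some run, and let $Z$ be the set of delay vectors of
all runs with that skeleton. Every valuation along such a run is a linear
function of the delays. Thus $Z$ is a nonempty set defined by linear equations
and strict linear inequalities. It is convex and relatively open, and its closure
$\overline Z$ is obtained by making the inequalities non-strict. A \emph{corner
run} of $\pi$ is an integer point of $\overline Z$. Equivalently, it follows
$\pi$ with integer delays, zero where $\pi$ says so, through corners of the
prescribed regions.

\begin{lemma}
\label{lem:corner}
Every point of $Z$ is a convex combination of corner runs of $\pi$.
\end{lemma}

\begin{proof}
For a valuation $\nu$, let $\lambda_\nu$ be the unique probability distribution
with mean $\nu$ on the corners of its region. Given a run with skeleton $\pi$, we
build a random corner run step by step. We maintain that, where the given run has
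valuation $\nu$, the random one has a valuation with law $\lambda_\nu$. We also
ensure that each random delay has the given delay as its mean.

Zero delays need no action. Consider a positive delay with rate vector $f$, from
a region $W$ to a region $W'$. The polytope
\[
\{(\nu,t):\nu\in\overline W,\ \nu+tf\in\overline{W'},\ t\ge0\}
\]
is defined by integer bounds on variables and differences. The variables are
$(x,y,-t)$ if $f=(1,1)$, they are $(x,y,x+t)$ if $f=(1,0)$, and they are
$(x,y,y+t)$ if $f=(0,1)$. So the given pair $(\nu,t)$ is the mean of a
distribution on integer points of this polytope. By uniqueness, the start and end
valuations have laws $\lambda_\nu$ and $\lambda_{\nu+tf}$ under this
distribution. Draw the next delay from it, conditioned on the current corner.

A reset is linear and sends corners to corners of the new region, so it preserves
the property. A return either keeps the current random valuation or restores the
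one at the matching call, and that valuation has the required law. The mean of
the resulting random corner run is the given point of $Z$. \qed
\end{proof}

\begin{lemma}
\label{lem:crit}
Some run with skeleton $\pi$ has duration at most $T$ if and only if
\begin{enumerate}
\item some corner run of $\pi$ has duration at most $T-1$, or
\item no corner run of $\pi$ has duration at least $T+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under~(1), points of $Z$ close to that corner run have duration less than $T$.
Under~(2), all points of $Z$ have duration at most $T$ by Lemma~\ref{lem:corner}.
Conversely, suppose that a point of $Z$ has duration at most $T$ and that~(1)
fails. By Lemma~\ref{lem:corner} the duration is at least $T$ on $Z$, so it
attains its minimum $T$ there. A linear function that attains its minimum on a
relatively open convex set is constant on it. Hence the duration equals $T$ on
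$\overline Z$, and~(2) holds. \qed
\end{proof}

A nondeterministic VPA reading a skeleton can guess a corner run. It keeps the
current corner in its state, pushes it at calls, and counts elapsed time up to
$T+1$. So condition~(1) and the negation of condition~(2) are recognized by VPAs.
Closure under Boolean operations gives a VPA for the skeletons that end in the
target and satisfy~(1) or~(2). By Lemma~\ref{lem:crit}, testing it for emptiness
decides time-bounded reachability. This proves Theorem~\ref{thm:dec}.

\section{Conclusion}

Time-bounded reachability is decidable for recursive timed automata with one
clock and undecidable with two. For glitch-free recursive stopwatch automata it
is decidable with two stopwatches and undecidable with three. Both undecidability
results hold for hierarchical automata and a fixed time bound.

The reduction of Lemma~\ref{lem:bounded} relies on the deadline being exact and
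non-strict, since erroneous runs may still reach the target after it. In the
five-clock reduction of~\cite{KMT14}, and in Lemma~\ref{lem:sw}, erroneous runs
never reach the target. We do not know whether two clocks suffice for
undecidability under the promise that the target is either reachable within the
bound or not reachable at all.

\end{document}
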